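\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Robustness Radii for Neighborhood-based Fairness Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neighborhood-based fairness audit scores an individual against its $k$ nearest neighbors. Maity showed that the score survives every displacement of the data by at most $\eps$ if the gap after the $k$th neighbor exceeds $4\eps$. We replace this sufficient condition by an exact formula for the robustness radius, valid for every tolerance in every normed space. For monotone aggregation, a simple margin gives the radius within a factor of two, and any better factor is NP-hard in $\ell_\infty$. In Euclidean space of arbitrary dimension we compute the radius within a factor $1+\delta$, for every $k$, in time $n^{O(1/\delta^2)}$ times a polynomial. This exponent is optimal under the Exponential Time Hypothesis. For independent noise uniform in a ball, we determine up to universal constants, for every dataset, the noise level at which a given number of neighbors is replaced.
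\end{abstract}

\section{Introduction}

Individual fairness asks that a model treat similar people alike \cite{dwork}. A common test compares each prediction with the predictions of the $k$ nearest individuals \cite{zemel}. Features are measured with error, so an auditor needs to know how much error such a score can absorb.

Maity \cite{maity} formalized this question by letting every point move by at most $\eps$ while the predictions stay fixed. Theorem~3 of that paper states that the neighborhood of $x_i$ is unchanged if $\gamma_i>4\eps$, where $\gamma_i$ is the gap between the $k$th and $(k+1)$st distances from $x_i$. Theorems~6 and~8 bound the change in the score, and its expectation, by the size of the replacement set $R_i$.

The constant $4$ cannot be lowered in a condition on $\gamma_i$ alone, but the condition is far from necessary. It fails at a single tie, even between two individuals with the same prediction. It cannot use the fact that an auditor tolerates small changes, and it gains nothing from cancellation in random noise. Once it fails, the theory gives no nontrivial bound on the worst case value of $|R_i|$. Sumiya \cite[Section~7.5]{sumiya}, who proves the same condition, lists the exact radius of a given configuration, replacement bounds at zero margin, and probabilistic bounds as further directions.

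This paper addresses all three. Its central object is the \emph{robustness radius} $\eps_i^*(\tau)$, the threshold at which perturbations become able to change the score of $x_i$ by more than $\tau$. The contributions are as follows.

\begin{itemize}
\item We give an exact formula for $\eps_i^*(\tau)$ in every normed space, and an \emph{audit margin} $\Gamma_i(\tau)\ge\gamma_i$ with $\Gamma_i(\tau)/4\le\eps_i^*(\tau)\le\Gamma_i(\tau)/2$ (Theorem~\ref{thm:exact}). The lower bound holds in every metric space and implies the invariance theorem of \cite{maity}.

\item For Euclidean data and monotone aggregation, we give a deterministic certificate that is necessary and sufficient up to a factor $1+\delta$. It takes time $n^{O(1/\delta^2)}$ times a polynomial, whatever the dimension and $k$ (Theorem~\ref{thm:scheme}).

\item We show that both certificates are optimal under standard assumptions. The exponent $1/\delta^2$ cannot be lowered in order, and the factor two cannot be lowered in $\ell_\infty$ (Theorem~\ref{thm:hard}).

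\item For the default noise model of \cite{maity}, we locate the noise level at which $\E|R_i|$ reaches any given order, by upper and lower bounds that match up to universal constants (Theorem~\ref{thm:random}). Nothing is assumed about the data. In dimension $m$ this level can exceed the worst case radius by a factor of order $\sqrt m$.
\end{itemize}

\section{Related Work}

\paragraph{Margin Conditions for Neighborhood Stability}
The audit framework, the perturbation model and audit volatility are due to Maity \cite{maity}. The condition $\gamma_i>4\eps$ also appears in Reddy \cite[Proposition~3]{reddy} and in Sumiya \cite{sumiya}, who extends it to point-specific motion bounds. These are the strongest guarantees we know of for the model in which all points move adversarially. Each is a sufficient condition for exact invariance.

\paragraph{Certification of Nearest Neighbor Rules}
When only the query moves, Wang et al.\ \cite{wang} compute the exact radius of the $1$-nearest neighbor classifier in polynomial time. Their exact formulation grows exponentially with $k$, and for larger $k$ they compute upper and lower bounds. Agarwal et al.\ \cite{agarwal} and Karla\v{s} et al.\ \cite{karlas} treat uncertain data with a fixed query. Our Lemma~\ref{lem:evaluate} adapts the idea of scanning over boundary positions from \cite{karlas}. In an audit the query and the data move together, and the difficulty lies in the search over the query's position.

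\paragraph{Covering Numbers and Approximation with a Margin}
Lemma~\ref{lem:net} combines three known devices: perceptron covers \cite{zhang}, randomized rounding to a grid \cite{alon}, and anchoring at the nearest data point, as in terminal embeddings \cite{mmmr,nn}. Terminal embeddings already imply that small covers of distance vectors \emph{exist}, a fact used in clustering \cite{huang}. A certificate needs an explicit list of points in the original space, which is what the lemma provides. Exponents that are inverse quadratic in a margin, and lower bounds for them, are familiar from learning halfspaces \cite{bendavid,dkm}.

\paragraph{Neighbors under Random Noise}
Abdullah et al.\ \cite{abdullah} show that a well separated nearest neighbor survives Gaussian noise much longer than its distance to the query. The fourth root of the dimension in their noise level corresponds to the second term in our Definition~\ref{def:critical}. Vandaele et al.\ \cite{vandaele} study when neighbor relations become random as the dimension grows, and Shen and Kolaczyk \cite{shen} study gap conditions for top-$k$ recovery in noisy networks. Theorem~\ref{thm:random} is two-sided and nonasymptotic, and it covers every dataset and every number of replacements.

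\section{Framework for Robustness Radii}

We recall the model of \cite{maity} and then define the quantity to be characterized.

\subsection{Audits and Perturbations}

Let $X=(x_1,\dots,x_n)$ be points of a metric space $(\mathcal M,d)$, with repetitions allowed, and let $1\le k\le n-2$. Fix an individual $i$. Its neighborhood $N=N_k(i)$ consists of the $k$ nearest other individuals, with ties broken by any fixed rule. Relabel so that the other individuals form $J=\{1,\dots,n-1\}$, the distances $\rho_j=d(x_i,x_j)$ are nondecreasing, and $N=\{1,\dots,k\}$. Then $\gamma_i=\rho_{k+1}-\rho_k$. Put $k_0=\min\{k,n-1-k\}$.

Each individual carries a fixed prediction $f_j$, and so the pairwise scores $g_{ij}=g(f_i,f_j)$ are fixed numbers. For a $k$-set $S\subseteq J$ write $\Phi_i(S)=\Phi((g_{ij})_{j\in S})$. The operator $\Phi:\R^k\to\R$ is symmetric, as its arguments are indexed by a set. The audit score is $A_i(X)=\Phi_i(N)$. The \emph{consistency audit} takes $g_{ij}=1-|f_i-f_j|$ and lets $\Phi$ be the mean.

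An \emph{$\eps$-perturbation} is a dataset $X'$ with $d(x_j,x_j')\le\eps$ for all $j$, including $i$. We write $N'$ for the new neighborhood and $R_i=N\triangle N'$. For random $X'$, the volatility is $\kappa_i=\E|A_i(X')-A_i(X)|$.

\subsection{Aggregation Operators and the Robustness Radius}

Let $D_i=\max_{j\in J}g_{ij}-\min_{j\in J}g_{ij}$. If $\Phi$ is $L_\Phi$-Lipschitz in the $\ell_1$ norm, pairing departing neighbors with entering ones gives
\begin{equation}\label{eq:lip}
|A_i(X')-A_i(X)|\le \tfrac12L_\Phi D_i|R_i|.
\end{equation}
This is the argument of \cite[Theorem~6]{maity}, where $D_i/2$ is replaced by an upper bound on $|g_{ij}|$. For algorithms we call $\Phi$ \emph{monotone} if it is nondecreasing in each argument and exactly computable in polynomial time. The four operators tested in \cite{maity} (mean, trimmed mean, median and worst neighbor) are monotone. Algorithmic inputs are rational.

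\begin{definition}[Robustness Radius]
For a tolerance $\tau\ge0$,
\[
\eps_i^*(\tau)=\inf\{\eps\ge0:\ |A_i(X')-A_i(X)|>\tau\text{ for some $\eps$-perturbation }X'\}.
\]
\end{definition}

Point masses are distributions, so $\eps_i^*(\tau)$ is also the threshold for having $\kappa_i\le\tau$ under every distribution on $\eps$-perturbations. The threshold for keeping all $n$ scores within $\tau$ is $\min_i\eps_i^*(\tau)$.

\section{Sharp Stability of Local Fairness Audits}

We first characterize the radius, then compute it, and then show that the computation is optimal. Random perturbations come last. Complete proofs are in Appendix~\ref{app}.

\subsection{An Exact Stability Criterion}

Let $\B$ be the family of $k$-sets $S\subseteq J$ with $|\Phi_i(S)-\Phi_i(N)|>\tau$. If $\B$ is empty then the radius is infinite, so we assume that it is not.

\begin{definition}[Audit Margin]
For $z\in\mathcal M$ and a $k$-set $S\subseteq J$, let
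\[
\omega(z,S)=\Big(\max_{j\in S}d(z,x_j)-\min_{l\in J\setminus S}d(z,x_l)\Big)_+,
\qquad
\Gamma(z)=\min_{S\in\B}\omega(z,S),
\]
and let $F(z)=\max\{d(z,x_i),\Gamma(z)/2\}$. The \emph{audit margin} is $\Gamma_i(\tau)=\Gamma(x_i)$.
\end{definition}

Here $z$ is a possible new position of $x_i$, and $\omega(z,S)$ measures how far $S$ is from being the neighborhood of $z$.

\begin{theorem}[Exact Robustness Radius]\label{thm:exact}
In every metric space,
\[
\eps_i^*(\tau)\ge\inf_zF(z)\ge\frac{\Gamma_i(\tau)}4\ge\frac{\gamma_i}4 .
\]
In every nonzero normed space,
\[
\eps_i^*(\tau)=\inf_zF(z)\le\frac{\Gamma_i(\tau)}2 .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Once $z$ and $S$ are chosen, the best perturbation pulls $S$ toward $z$ and pushes all other points away. See Appendix~\ref{app:exact}.
\end{proof}

\begin{corollary}[Replacement without a Margin]\label{cor:replace}
Let $1\le s\le k_0$ be an integer and $\gamma_i^{(s)}=\rho_{k+s}-\rho_{k+1-s}$. If $\gamma_i^{(s)}>4\eps$, every $\eps$-perturbation has $|R_i|\le2(s-1)$, and so changes a Lipschitz audit by at most $L_\Phi D_i(s-1)$. In a nonzero normed space, if $\gamma_i^{(s)}<2\eps$, some $\eps$-perturbation has $|R_i|\ge2s$.
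\end{corollary}

The first assertion with $s=1$ is \cite[Theorem~3]{maity}. The family $\B$ can be exponentially large, but $\Gamma$ is easy to evaluate.

\begin{lemma}[Evaluation of the Audit Margin]\label{lem:evaluate}
For monotone $\Phi$, the value $\Gamma(z)$ and a minimizing set can be computed from the numbers $d(z,x_j)$ in polynomial time, using $O(n^2)$ evaluations of $\Phi$.
\end{lemma}

The radius is therefore computable within a factor of two. The distances $\rho_j$ and the scores cannot determine it more closely (Section~\ref{sec:examples}), so any further gain must use the directions of the points.

\subsection{Nearly Exact Certificates in Euclidean Space}

We write $|\cdot|$ for the Euclidean norm on $\R^m$. The function $F$ is not convex, and a grid search is exponential in $m$. However, $F$ depends on $z$ only through its distances to the data, and these distance vectors have a small explicit cover.

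\begin{lemma}[Explicit Dimension-free Net]\label{lem:net}
Given $x_1,\dots,x_n\in\R^m$, a radius $r>0$ and an integer $q\ge1$, one can deterministically list a set $Z\subset\R^m$ of $n^{O(q^2)}$ points with the following property. For every $z$ within distance $r$ of a data point, some $z'\in Z$ satisfies
\[
\max_{1\le j\le n}\big||z'-x_j|-|z-x_j|\big|\le 16r/q .
\]
Listing $Z$ takes $m\,n^{O(q^2)}$ arithmetic operations and square roots.
\end{lemma}

\begin{proof}[Proof Sketch]
Measured from the data point nearest to $z$, it suffices to match $n$ inner products and one length. Matching the length is a nonconvex requirement. We construct one short and one long vector that both match the inner products. A point on the segment between them also matches the length. See Appendix~\ref{app:net}.
\end{proof}

\begin{theorem}[Euclidean Approximation Scheme]\label{thm:scheme}
Let $X\subset\R^m$ with the Euclidean metric, let $\Phi$ be monotone, and let $0<\delta\le1$. A deterministic algorithm computes a number $\hat\eps$ with
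\[
\eps_i^*(\tau)\le\hat\eps\le(1+\delta)\,\eps_i^*(\tau)
\]
in time $n^{O(1/\delta^2)}$ times a polynomial in the input length. The constant in the exponent is universal. The algorithm also returns a pair $(z,S)$ that specifies, for each $\eps>\hat\eps$, an $\eps$-perturbation changing the score by more than $\tau$.
\end{theorem}

\begin{proof}[Proof Sketch]
Minimize $F$ over the net of Lemma~\ref{lem:net} with $r=\Gamma_i(\tau)/2$. See Appendix~\ref{app:net}.
\end{proof}

An auditor thus obtains a guarantee for every budget below $\hat\eps/(1+\delta)$ and a counterexample for every budget above $\hat\eps$.

\subsection{Optimality of the Certificates}

\begin{theorem}[Matching Lower Bounds]\label{thm:hard}
The following hold already for the consistency audit with binary predictions, when $k$ and $m$ are part of the input.
\begin{enumerate}
\item[(a)] In Euclidean space, computing $\eps_i^*(\tau)$ is NP-hard. Under the Exponential Time Hypothesis (ETH), there is no computable $\varphi$ for which it can be approximated within $1+\delta$ in time $\varphi(\delta)\,\ell^{o(1/\delta^2)}$, where $\ell$ is the input length.
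\item[(b)] In $\ell_\infty^m$, it is NP-hard to distinguish $\eps_i^*(\tau)=1$ from $\eps_i^*(\tau)=2$, even when $\Gamma_i(\tau)=4$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
In (a), a unit displacement of $x_i$ can approach $k$ orthogonal points by about $1/\sqrt k$ each, and further points force the chosen ones to form an independent set of a graph. In (b), the displacement encodes a truth assignment. See Appendix~\ref{app:hard}.
\end{proof}

By (b), the audit margin has the best approximation factor available in polynomial time for general norms, unless $\mathrm P=\mathrm{NP}$.

\subsection{Audit Volatility under Random Perturbations}

Now let the displacements be independent and uniform in the Euclidean ball of radius $\eps>0$ in $\R^m$. For $u\ge0$ put $\theta(u)=\min\{1,\sqrt{u/m}\}$.

\begin{definition}[Critical Noise Level]\label{def:critical}
Let $0<s\le k_0$ be real. For integers $a\in[s,k]$ and $b\in[s,n-1-k]$, put $\Delta_{ab}=\rho_{k+b}-\rho_{k+1-a}$ and $\theta_{ab}=\theta(\ln(eab/s^2))$. Define
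\[
\Lambda_i(s)=\min_{a,b}\ \min\left\{\frac{\Delta_{ab}}{\theta_{ab}},\ \sqrt{\frac{\Delta_{ab}\,\rho_{k+b}}{\theta_{ab}}}\right\}.
\]
\end{definition}

\begin{theorem}[Two-sided Replacement Bound]\label{thm:random}
There are universal constants $c,C>0$ such that, for every dataset in $\R^m$ and every $0<s\le k_0$,
\[
\eps\le\frac{\Lambda_i(s)}{20}\ \Longrightarrow\ \E|R_i|\le8s,
\qquad\qquad
\eps\ge C\Lambda_i(s)\ \Longrightarrow\ \E|R_i|\ge cs .
\]
In the first case every Lipschitz audit has $\kappa_i\le4L_\Phi D_is$. In the second case there are binary predictions for which the consistency audit has $\kappa_i\ge cs/(2k)$.
\end{theorem}

\begin{proof}[Proof Sketch]
For the upper bound we find one threshold that few squared distances cross. For the lower bound, the displacement of $x_i$ makes all distances dependent. A reflection argument shows that, with constant probability, it does not help to separate a quarter of the relevant neighbors from a quarter of the relevant non-neighbors. Their own independent displacements then cause the exchanges. See Appendix~\ref{app:random}.
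\end{proof}

The volatility bound of \cite[Theorem~8]{maity} leaves $\E|R_i|$ unevaluated. Theorem~\ref{thm:random} determines it from the sorted distances and the dimension, up to constant factors in $\eps$ and in its value. We have not optimized the constants. Small values of $s$ give a criterion for invariance.

\begin{corollary}[Invariance under Random Noise]\label{cor:random}
Let $0<p<1$ and $\theta_0=\theta(2\ln(4n/p))$. If
\[
\eps\le\tfrac1{20}\min\Big\{\gamma_i/\theta_0,\ \sqrt{\gamma_i\rho_{k+1}/\theta_0}\Big\},
\]
then $\Pr(N'\ne N)\le p$.
\end{corollary}

When $m\gg\ln(n/p)$ this permits $\eps\gg\gamma_i$. For the same noise and $\eps>\gamma_i/4$, the bound of \cite[Corollary~4]{maity} equals $1-(\gamma_i/(4\eps))^{mn}$, which is close to one in that range.

\section{Evaluation on Explicit Instances}\label{sec:examples}

We report no experiments. Three examples, computed by hand, compare the guarantees. The first two use the consistency audit on the real line with $x_i=0$, $k=1$ and $\tau=0$.

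\paragraph{A harmless tie.}
Place two individuals with prediction $f_i$ at $\pm1$, and one with a different prediction at $t>1$. Then $\gamma_i=0$, so the margin condition certifies nothing. The audit margin is $t-1$, which can be arbitrarily large.

\paragraph{Directions matter.}
Place an individual with a different prediction at $14$. If the only other individual has prediction $f_i$ and lies at $-10$, the radius is $1$. If it lies at $10$, the radius is $2$. The distances from $x_i$ and the scores are the same in both cases.

\paragraph{Evenly spaced distances.}
In $\R^m$, let $\rho_j=\rho_0+j\gamma$ with $\rho_0\ge k\gamma\sqrt m$, and let $1\le s\le k_0$ be an integer. The margin condition stops at $\gamma/4$. By Corollary~\ref{cor:replace}, the worst case threshold for replacing $s$ neighbors lies between $(2s-1)\gamma/4$ and $(2s-1)\gamma/2$. For random noise, put $t=\max\{a,b\}/s$. Then $\Delta_{ab}\ge ts\gamma$ and $\theta_{ab}\le t/\sqrt m$. Together with the choice $a=b=s$, this gives $s\gamma\sqrt m\le\Lambda_i(s)\le2s\gamma\sqrt m$.

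\section{Conclusion}

The robustness radius of a local audit equals a minimum over the position of one point. For monotone aggregation this minimum can be approximated within a factor of two in general and within $1+\delta$ in Euclidean space, and both results have matching conditional lower bounds. Under uniform noise, an explicit function of the sorted distances governs replacement. The Euclidean scheme is a complexity result with a large exponent, whereas the audit margin and the critical noise level are cheap to compute. We leave open the radius of the average score $\frac1n\sum_iA_i$, where one perturbation must act on many neighborhoods at once.

\appendix
\section{Proofs of the Stability Results}\label{app}

Throughout, $\eps^*=\eps_i^*(\tau)$ and $\Gamma_i=\Gamma_i(\tau)$.

\subsection{An Exact Stability Criterion}\label{app:exact}

The definitions give the following continuity property. If $|d(z,x_j)-d(z',x_j)|\le t$ for all $n$ data points, then
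\begin{equation}\label{eq:cont}
|\Gamma(z)-\Gamma(z')|\le2t,\qquad |F(z)-F(z')|\le t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose that an $\eps$-perturbation has $N'\in\B$, and put $z=x_i'$. For $j\in N'$ and $l\in J\setminus N'$,
\[
d(z,x_j)-\eps\le d(z,x_j')\le d(z,x_l')\le d(z,x_l)+\eps .
\]
Hence $\omega(z,N')\le2\eps$ and $F(z)\le\eps$. This proves $\eps^*\ge\inf F$. By \eqref{eq:cont}, every $z$ satisfies
\[
\Gamma_i\le\Gamma(z)+2d(z,x_i)\le4F(z).
\]
Every $S\in\B$ differs from $N$, so it contains an index above $k$ and omits an index at most $k$. Thus $\Gamma_i\ge\gamma_i$.

In a normed space, take any $z$ and any $\eps>F(z)$, and choose $S\in\B$ with $\omega(z,S)<2\eps$. Write $d_j=d(z,x_j)$ and move $x_i$ to $z$. Move each $x_j$ with $j\in S$ toward $z$ by $\min\{\eps,d_j\}$. Move each $x_l$ with $l\in J\setminus S$ directly away from $z$ by $\eps$, in any direction if $x_l=z$. The new distances satisfy $(d_j-\eps)_+<d_l+\eps$, so $N'=S$ under any tie rule. Hence $\eps^*\le\inf F\le F(x_i)=\Gamma_i/2$.
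\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:replace}]
Apply Theorem~\ref{thm:exact} with $g_{ij}=\mathbf 1[j\in N]$, with $\Phi$ the sum, and with $\tau=s-1$. Then $\B=\{S:|S\setminus N|\ge s\}$. Each such set contains an index at least $k+s$ and omits one at most $k+1-s$, so $\omega(x_i,S)\ge\gamma_i^{(s)}$. Equality holds for $S=\{1,\dots,k-s\}\cup\{k+1,\dots,k+s\}$. Thus $\Gamma_i=\gamma_i^{(s)}$, which gives both statements about $R_i$. The bound on the score follows from \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:evaluate}]
Write $d_j=d(z,x_j)$. For values $\alpha\le\beta$ in the list $(d_j)_{j\in J}$, let $\mathcal S(\alpha,\beta)$ consist of the $k$-sets $S$ with
\[
\{j\in J:d_j<\alpha\}\subseteq S\subseteq\{j\in J:d_j\le\beta\}.
\]
Every member has $\omega(z,S)\le\beta-\alpha$. Conversely, any $k$-set $S$ belongs to the family with $\beta=\max_{j\in S}d_j$ and $\alpha=\min\{\beta,\min_{l\in J\setminus S}d_l\}$, and then $\omega(z,S)=\beta-\alpha$. So $\Gamma(z)$ is the least $\beta-\alpha$ for which $\mathcal S(\alpha,\beta)$ meets $\B$.

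If the family is nonempty, symmetry and monotonicity show that $\Phi_i$ is maximized on it by filling the free places with the largest available scores, and minimized by using the smallest. The family meets $\B$ exactly when one of these two sets is in $\B$. There are $O(n^2)$ pairs to test. The same test detects whether $\B$ is empty.
\end{proof}

\subsection{Nearly Exact Certificates in Euclidean Space}\label{app:net}

We use Hoeffding's inequality: a sum of independent centered variables, lying in intervals of lengths $c_t$, exceeds $\eta$ in absolute value with probability at most $2\exp(-2\eta^2/\sum_tc_t^2)$.

\begin{lemma}[Matching Inner Products and Length]\label{lem:cover}
Let $u_1,\dots,u_n\in\R^m$ have length at most one, let $\|y\|_U=\max_j|\ip{u_j}{y}|$, and let $\eta=1/q$. One can list a set $Y$ of $n^{O(q^2)}$ vectors such that, whenever $|w|\le1$, some $y\in Y$ satisfies
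\[
\|y-w\|_U\le2\eta,\qquad\big||y|-|w|\big|\le2\eta .
\]
\end{lemma}

\begin{proof}
\emph{Short vectors.} Let $P_\lambda$ be the projection onto the ball of radius $\lambda$ about the origin. Let $Y^-$ consist of the vectors reached from $0$ by at most $q^2$ steps of the form $y\mapsto P_\lambda(y\pm\eta u_j)$, with one value $\lambda\in\{0,\eta,\dots,1\}$ used in all steps. There are at most $(q+1)(2n+1)^{q^2}$ such vectors.

Given $w$, take $\lambda=\eta\lceil q|w|\rceil$ and start at $y=0$. While $\|w-y\|_U>\eta$, choose $v=\pm u_j$ with $\ip{v}{w-y}>\eta$ and take the corresponding step. The projection is nonexpansive and fixes $w$, so
\[
|w-P_\lambda(y+\eta v)|^2\le|w-y|^2-2\eta\ip{v}{w-y}+\eta^2<|w-y|^2-\eta^2 .
\]
The process stops within $q^2$ steps, at some $y^-\in Y^-$ with
\[
\|y^--w\|_U\le\eta,\qquad|y^-|\le\min\{1,|w|+\eta\}.
\]

\emph{Long vectors.} Put $K=\lceil2q^2\ln(4n)\rceil$ and $h=K^{-1/2}$. We construct a set $Y^+$, independent of $w$, that contains a vector $y^+$ with
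\begin{equation}\label{eq:long}
\|y^+-w\|_U\le2\eta,\qquad|w|-\eta\le|y^+|\le2 .
\end{equation}

If $m\ge K$, let $W=\{\pm h\}^K\times\{0\}^{m-K}$ and $Y^+=Y^-+W$. The $2^K$ vectors in $W$ have length one. For uniformly random $v\in W$, Hoeffding's inequality gives
\[
\Pr(\|v\|_U>\eta)\le2n\,e^{-\eta^2K/2}\le\tfrac12 .
\]
Choose $v\in W$ with $\|v\|_U\le\eta$, and choose its sign so that $\ip{y^-}{v}\ge0$. Then $y^+=y^-+v$ has length between $1$ and $2$ and satisfies \eqref{eq:long}.

If $m<K$, let $Y^+=\{ht:t\in\mathbb Z^m,\ \|t\|_1\le4K\}$. Its size is at most $2^m\binom{4K+m}{m}\le2^{6K}$. Round the coordinates of $w$ independently and without bias to adjacent multiples of $h$, and call the result $y^+$. Always $|y^+-w|\le h\sqrt m\le1$. Hence $|y^+|\le2$, and the integer vector $t=y^+/h$ has $\|t\|_1\le|t|^2\le4K$. For each fixed $u$ with $|u|\le1$,
\[
\Pr(|\ip{u}{y^+-w}|>\eta)\le2e^{-2\eta^2K}\le2(4n)^{-4}.
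\]
So some outcome has error at most $\eta$ for all of $u_1,\dots,u_n$ and, if $w\ne0$, for $w/|w|$. The last condition gives $|y^+|\ge|w|-\eta$. This proves \eqref{eq:long}.

\emph{Interpolation.} Let $Y$ consist of all vectors $(1-t)y^-+ty^+$ with $y^\pm\in Y^\pm$ and $t\in\{0,\eta/2,\dots,1\}$. It has $n^{O(q^2)}$ elements. For the pair found above, every point $y$ of the segment satisfies $\|y-w\|_U\le2\eta$. The length is at most $|w|+\eta$ at one end and at least $|w|-\eta$ at the other, so somewhere it is within $\eta$ of $|w|$. The segment has length at most $3$, so rounding $t$ moves that point by less than $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Put $\eta=1/q$. For each index $p$, let $Y_p$ be the set of Lemma~\ref{lem:cover} for the vectors $u_j=(x_j-x_p)/|x_j-x_p|$, with $u_j=0$ if $x_j=x_p$. Let
\[
Z=\bigcup_{p=1}^n\big(\{x_p\}\cup(x_p+rY_p)\big).
\]
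The bounds on size and running time follow from the construction.

Given $z$, let $x_p$ be a nearest data point and let $\sigma=|z-x_p|\le r$. If $\sigma\le\eta r$, take $z'=x_p$. Otherwise take $z'=x_p+ry$, where $y\in Y_p$ approximates $w=(z-x_p)/r$. Write $d_j=|z-x_j|$ and $d_j'=|z'-x_j|$. Then $\eta r<\sigma\le d_j$ and $|x_j-x_p|\le d_j+\sigma\le2d_j$. Expand
\[
d_j^2=|z-x_p|^2-2|x_j-x_p|\ip{u_j}{z-x_p}+|x_j-x_p|^2,
\]
and do the same for $z'$. Subtracting gives
\[
|(d_j')^2-d_j^2|\le2\eta r(2\sigma+2\eta r)+8\eta r\,d_j\le16\eta r\,d_j .
\]
Divide by $d_j'+d_j\ge d_j>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Compute $r=\Gamma_i/2$ by Lemma~\ref{lem:evaluate}. Theorem~\ref{thm:exact} gives $\eps^*\le r\le2\eps^*$. If $r=0$, return $\hat\eps=0$ with $z=x_i$ and its minimizing set. Otherwise form $Z$ with $q=\lceil64/\delta\rceil$, and evaluate $F$ on $Z$ by Lemma~\ref{lem:evaluate}.

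The function $F$ is continuous and $F(z)\ge|z-x_i|$. It therefore attains its infimum $\eps^*$ at a point within distance $r$ of $x_i$. By Lemma~\ref{lem:net} and \eqref{eq:cont},
\[
\eps^*\le\min_{z\in Z}F(z)\le\eps^*+16r/q\le(1+\delta/2)\,\eps^* .
\]
The best point $z$ and its minimizing set $S$ specify the perturbation constructed in the proof of Theorem~\ref{thm:exact}.

It remains to account for finite precision. The number $\Gamma_i$ is a difference of square roots of two rationals of polynomial length. Hence it is either zero or at least $2^{-\mathrm{poly}(\ell)}$, where $\ell$ is the input length. Each point of $Z$ is given by an explicit formula with $O(q^2)$ nonexpansive steps. Lemma~\ref{lem:evaluate} applies to any list of approximate distances, and its output is $2$-Lipschitz in that list. Thus $\mathrm{poly}(\ell,q)$ bits suffice to approximate each $F(z)$ from above within $\delta r/4\le\delta\eps^*/2$, together with a set $S\in\B$ for which $\omega(z,S)/2$ is at most the computed value. The least computed value is $\hat\eps$.
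\end{proof}

\subsection{Optimality of the Certificates}\label{app:hard}

In both reductions $x_i=0$, $f_i=1$ and $\tau=1-1/k$. Call an individual \emph{concordant} if its prediction is $1$ and \emph{discordant} if it is $0$. The original neighbors will all be concordant. Then $\B$ consists exactly of the $k$-sets of discordant individuals.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Deciding whether a graph $(V,E)$ has an independent set of size $k\le|V|$ is NP-hard. Under ETH it cannot be done in time $\varphi(k)|V|^{o(k)}$ for any computable $\varphi$ \cite{chen}.

Put $h=1/\lceil\sqrt k\,\rceil$ and $H=2+20/h$. Use one coordinate for each vertex and $k$ extra coordinates. The individuals other than $i$ are:
\begin{itemize}
\item a discordant point $(H+2+h)e_v$ for each vertex $v$;
\item a concordant point $(H+\frac45h)(\frac35e_u+\frac45e_v)$ for each edge $uv$, oriented arbitrarily;
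\item two concordant \emph{anchors} $\pm He_t$ for each extra coordinate $t$.
\end{itemize}
The instance is rational and has polynomial size, and the original neighbors are anchors. For a unit vector $w$, a number $r\ge H$ and $|z|\le2$, Pythagoras' theorem gives
\begin{equation}\label{eq:linear}
0\le|z-rw|-(r-\ip{w}{z})\le\frac{|z|^2}{2(r-2)}\le\frac h{10}.
\end{equation}

Suppose that $S$ is an independent set of size $k$. Take $z=h\sum_{v\in S}e_v$, so that $|z|\le1$. By \eqref{eq:linear}, the points of $S$ are within $H+2+h/10$ of $z$. Each edge has at most one endpoint in $S$, so each edge point is at distance at least $H$. The same holds for the anchors and the other vertex points. Hence $\eps^*\le F(z)\le1+h/20$.

Suppose instead that there is no such set. Let $|z|\le2$ and $S\in\B$. Then $S$ contains both ends of some edge $uv$. Put $\mu=\min\{z_u,z_v\}$. By \eqref{eq:linear}, some point of $S$ is at distance at least $H+2+h-\mu$ from $z$. Some anchor is within $H+h/10$, and the point of the edge $uv$ is within $H+\frac9{10}h-\frac75\mu$. Therefore
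\[
\omega(z,S)\ge2+\max\Big\{\frac{9h}{10}-\mu,\ \frac h{10}+\frac{2\mu}5\Big\}\ge2+\frac{3h}{10},
\]
where the first term serves for $\mu\le h/2$ and the second for $\mu\ge h/2$. For $|z|>2$ we have $F(z)>2$. Hence $\eps^*\ge1+3h/20$.

This gap proves NP-hardness. With $\delta=h/20$ we have $(1+\delta)(1+h/20)<1+3h/20$, so a $(1+\delta)$-approximation separates the two cases. Since $400k\le1/\delta^2\le1600k$, the stated running time would contradict ETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
Take a 3-SAT formula on $k$ variables in which each clause uses distinct variables. Repeat clauses until there are at least $k$. Work in $\ell_\infty^k$. For a literal $l$ on variable $t$, let $e_l=\pm e_t$ according to its sign, and write $z_l=\ip{e_l}{z}$. Place a discordant point $14e_l$ for each literal $l$, and a concordant point $-10\sum_{l\in Q}e_l$ for each clause $Q$. For $\|z\|_\infty\le2$, their distances from $z$ are
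\[
14-z_l\qquad\text{and}\qquad10+\max_{l\in Q}z_l .
\]
The original neighbors are clause points and $\Gamma_i=4$, so $1\le\eps^*\le2$.

If the formula is satisfiable, let $z\in\{\pm1\}^k$ be a satisfying assignment and let $S$ be its true literals. The points of $S$ are at distance $13$, the clause points at distance $11$, and the false literals at distance $15$. Thus $F(z)=1$ and $\eps^*=1$.

Conversely, suppose that $\eps^*<2$. Then there are $z$ with $\|z\|_\infty<2$ and a set $S$ of $k$ literals with $\omega(z,S)<4$. This implies
\begin{equation}\label{eq:sat}
z_l+\max_{l'\in Q}z_{l'}>0\qquad\text{for all }l\in S\text{ and all clauses }Q .
\end{equation}
If $z_l\le0$ for some $l\in S$, every clause has a literal $l'$ with $z_{l'}>0$, and the signs of $z$ satisfy the formula. Otherwise $S$ has no complementary pair, so it is a complete assignment. Let $l'$ attain the maximum for a clause $Q$. By \eqref{eq:sat} its negation is not in $S$, so $l'\in S$. Again the formula is satisfiable. Unsatisfiable formulas therefore give $\eps^*=2$.
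\end{proof}

\subsection{Audit Volatility under Random Perturbations}\label{app:random}

Place $x_i$ at the origin. Let $\zeta$ be its displacement, let $\xi_j$ be the displacement of $x_j$ for $j\in J$, and put $y_j=x_j-\zeta$. The new neighbors are the $k$ indices with the smallest values of
\begin{equation}\label{eq:Q}
Q_j=|x_j'-x_i'|^2-|\zeta|^2-\eps^2=\rho_j^2-2\ip{x_j}{\zeta}+2\ip{y_j}{\xi_j}+|\xi_j|^2-\eps^2 .
\end{equation}

\begin{lemma}[Tail Estimates]\label{lem:tails}
Let $u>0$.
\begin{enumerate}
\item[(a)] For each $j\in J$, $\ \Pr\big(|Q_j-\rho_j^2|>6\eps(\rho_j+\eps)\theta(u)\big)\le5e^{-u}$.
\item[(b)] If $U$ is uniform on the unit sphere of $\R^m$, then $\Pr(U_1\ge\theta(u)/3)\ge e^{-u/2}/14$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Note that $|y_j|\le\rho_j+\eps$. If $u\ge m$, then $\theta(u)=1$ and the event is empty by \eqref{eq:Q}. Let $u<m$ and $\theta=\sqrt{u/m}$. The spherical cap bound $\Pr(|U_1|>t)\le2e^{-mt^2/2}$ \cite[Lemma~2.2]{ball} also holds for the unit ball, by conditioning on the radius. Since $\xi_j$ is independent of $y_j$, each of the inequalities
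\[
|\ip{x_j}{\zeta}|\le\sqrt2\,\theta\eps\rho_j,\qquad|\ip{y_j}{\xi_j}|\le\sqrt2\,\theta\eps(\rho_j+\eps)
\]
fails with probability at most $2e^{-u}$. Also
\[
\Pr(\eps^2-|\xi_j|^2>2\theta\eps^2)=(1-2\theta)_+^{m/2}\le e^{-m\theta}\le e^{-u}.
\]
Substitute the three bounds in \eqref{eq:Q}.

(b) Write $U=G/|G|$ with $G$ standard Gaussian, and let $t=\sqrt{u/2}$. Integrating the density over $[t,t+1]$ gives $\Pr(G_1\ge t)\ge e^{-t^2-1}/\sqrt{2\pi}$. Independently, $\sum_{l\ge2}G_l^2\le2m$ with probability at least $1/2$, by Markov's inequality. On both events, $U_1\ge\sqrt{u/(u+4m)}\ge\theta(u)/3$. Finally, $2e\sqrt{2\pi}<14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}, upper bound]
Assume $0<\eps\le\Lambda_i(s)/20$. Say that the neighbor $k+1-a$ has \emph{depth} $a$ and that the non-neighbor $k+b$ has depth $b$. For an index $j$ of depth $a\ge s$, on either side, put
\[
t_j=6\eps(\rho_j+\eps)\,\theta\big(2\ln(ea/s)\big),
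\]
and call $j$ \emph{exceptional} if $|Q_j-\rho_j^2|>t_j$. By Lemma~\ref{lem:tails}(a), the number $B$ of exceptional indices satisfies
\[
\E B\le10\sum_{a\ge\lceil s\rceil}\Big(\frac s{ea}\Big)^2\le\frac{20s^2}{e^2\lceil s\rceil}\le3s .
\]

Let $j=k+1-a$ and $l=k+b$ with $a,b\ge s$. Both $\ln(ea/s)$ and $\ln(eb/s)$ are at most $\ln(eab/s^2)$. By the definition of $\Lambda_i(s)$, which is positive,
\[
t_j+t_l\le17\,\theta_{ab}\,(\eps\rho_l+\eps^2)\le17\Big(\frac1{20}+\frac1{400}\Big)\Delta_{ab}\rho_l<\Delta_{ab}\rho_l\le\rho_l^2-\rho_j^2 .
\]
Hence there is one number $T$ with $\rho_j^2+t_j<T<\rho_l^2-t_l$ for all such $j$ and $l$.

It follows that at most $s+B$ neighbors have $Q_j\ge T$, and at most $s+B$ non-neighbors have $Q_l\le T$. If more than $s+B$ neighbors were replaced, some departing $j$ and some entering $l$ would satisfy $Q_j<T<Q_l$, which is impossible. So $|R_i|\le2(s+B)$ and $\E|R_i|\le8s$. The bound on $\kappa_i$ follows from \eqref{eq:lip}.
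\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}, lower bound]
Take $C=4000$ and assume $\eps\ge C\Lambda_i(s)$. Let $(a,b)$ attain $\Lambda_i(s)$, and write $\Delta=\Delta_{ab}$, $\theta=\theta_{ab}$ and $\rho=\rho_{k+b}$. Either $\theta\eps\ge C\Delta$ or $\theta\eps^2\ge C^2\Delta\rho$. Since $\theta\le1$ and $\Delta\le\rho$, both cases give
\begin{equation}\label{eq:scale}
\theta\eps(\rho+\eps)\ge C\Delta\rho,\qquad\eps\ge\Delta .
\end{equation}
Let $I=\{k+1-a,\dots,k\}$ and $O=\{k+1,\dots,k+b\}$. For $j\in I\cup O$ we have $\rho-\Delta\le\rho_j\le\rho$, and therefore
\[
0\le\rho^2-\rho_j^2\le2\Delta\rho,\qquad\rho_j+\eps\ge\max\{\rho,\eps\}\ge(\rho+\eps)/2 .
\]

\emph{Step 1: the displacement of $x_i$.} Call $j$ \emph{degenerate} if $|y_j|<(\rho_j+\eps)/128$. This is impossible if $\rho_j\ge3\eps$. Otherwise it requires $\zeta$ to lie in a fixed ball of radius $\eps/32$, which has probability at most $1/32$. By Markov's inequality, the probability that more than a quarter of $I$ is degenerate is at most $1/8$. The same holds for $O$.

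Let $M_I$ and $M_O$ be the medians of the numbers $-\ip{x_j}{\zeta}$ over $I$ and over $O$, averaging the two middle values when the size is even. Both are odd functions of $\zeta$, so $\Pr(M_I\ge M_O)\ge1/2$. At least half of $I$ has values at least $M_I$, and at least half of $O$ has values at most $M_O$. Discard the degenerate indices from these halves. With probability at least $1/4$, we obtain sets $I'\subseteq I$ and $O'\subseteq O$, depending only on $\zeta$, with $|I'|\ge a/4$, $|O'|\ge b/4$, and
\begin{equation}\label{eq:good}
-\ip{x_j}{\zeta}\ge-\ip{x_l}{\zeta},\qquad|y_j|,|y_l|\ge\frac{\rho+\eps}{256}\qquad(j\in I',\ l\in O').
\end{equation}
Condition on such a $\zeta$.

\emph{Step 2: forcing exchanges.} Write $\xi_j=r_jU_j$, where the radius $r_j$ and the direction $U_j$ are independent. The median radius is $\bar r=2^{-1/m}\eps\ge\eps/2$. Each of the events $r_j\ge\bar r$ and $\eps/4\le r_j\le\bar r$ has probability at least $1/4$. Put $u_a=\ln(ea/s)$ and $u_b=\ln(eb/s)$. Say that
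\begin{align*}
j\in I'\text{ \emph{rises}}&\quad\text{if }r_j\ge\bar r\text{ and }\ip{U_j}{y_j}\ge|y_j|\,\theta(u_a)/3,\\
l\in O'\text{ \emph{falls}}&\quad\text{if }\eps/4\le r_l\le\bar r\text{ and }\ip{U_l}{y_l}\le-|y_l|\,\theta(u_b)/3 .
\end{align*}
The function $\theta(\cdot)$ is nondecreasing and subadditive, so $\theta(u_a)+\theta(u_b)\ge\theta$. If $j$ rises and $l$ falls, then $r_j\ge r_l$, and \eqref{eq:Q}, \eqref{eq:good} and \eqref{eq:scale} give
\[
Q_j-Q_l\ge-2\Delta\rho+\frac{\theta\eps(\rho+\eps)}{1536}\ge\Big(\frac1{1536}-\frac2C\Big)\theta\eps(\rho+\eps)>0 .
\]
Let $B_1$ count the rising indices and $B_2$ the falling ones. Either every rising index leaves the neighborhood, or one stays and then every falling index enters. Hence $|R_i|\ge2\min\{B_1,B_2\}$.

\emph{Step 3: counting.} Given $\zeta$, the variables $B_1$ and $B_2$ are independent and binomial. By Lemma~\ref{lem:tails}(b) and $a\ge\max\{1,s\}$, the mean of $B_1$ is at least
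\[
\frac a4\cdot\frac14\cdot\frac1{14}\sqrt{\frac s{ea}}\ \ge\ \frac{\sqrt{as}}{400}\ \ge\ \lambda:=\frac{\max\{s,\sqrt s\}}{400}.
\]
In the same way the mean of $B_2$ is at least $\lambda$. A binomial variable with mean $\mu\ge\lambda$ has second moment at most $\mu+\mu^2$. By the Paley--Zygmund inequality, it is at least $\mu/2$ with probability at least $\mu/(4(1+\mu))\ge\min\{\lambda,1\}/8$. Being an integer, it is then at least $\max\{1,\lambda/2\}$. Therefore
\[
\E\big[\min\{B_1,B_2\}\mid\zeta\big]\ge\frac{\max\{1,\lambda/2\}\min\{\lambda,1\}^2}{64}\ge\frac{\min\{\lambda,\lambda^2\}}{128}\ge\frac s{128\cdot400^2}.
\]
The event of Step~1 has probability at least $1/4$, so $\E|R_i|\ge cs$ with a universal $c>0$.

Finally, give prediction $1$ to $i$ and to the members of $N$, and prediction $0$ to all others. The consistency audit then has $|A_i(X')-A_i(X)|=|R_i|/(2k)$, which proves the lower bound on $\kappa_i$.
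\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Take $s=p/4$. Since $ab\le n^2/4$, we have $\theta_{ab}\le\theta_0$. Also $\Delta_{ab}\ge\gamma_i$ and $\rho_{k+b}\ge\rho_{k+1}$. The hypothesis therefore gives $\eps\le\Lambda_i(s)/20$, and $\Pr(N'\ne N)\le\E|R_i|/2\le4s=p$.
\end{proof}

\end{document}
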